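# Householder Chooses His Pivots

Claude

*Autonomous unpublished manuscript*

**Summary.** Elton and Gardner showed that the orthocomplement basis produced by Householder's QR algorithm for an $n\times p$ matrix $X$ acts on $col(X)^\perp$ by a simple formula, involving the inverse of one $p\times p$ matrix. Their theorem guarantees that the inverse exists, but the coefficient matrix of the formula can have norm arbitrarily close to $\sqrt{2^p-1}$. We show that for every full-rank $X$, the pivot rows and signs can be chosen to make this norm less than $(\sqrt n+\sqrt{2p})/\sqrt{n-p}$. There is a companion bound for the normalized inverse itself, also depending only on $p/n$. Both bounds are asymptotically best possible for every ratio $p/n\in(0,1)$, and the pivots can be found in $O(np^2+p^5)$ operations. This gives "independent residuals" in linear regression by a formula with bounded coefficients. The exact best bounds are also found for the case when rows may not be exchanged.

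## 1. Introduction.

**How non-singular?** Tell a numerical analyst that a matrix is non-singular, and you will be asked by how much. We put that question to a matrix that comes out of Householder's algorithm.

Let $X$ be a real $n\times p$ matrix of full rank, $1\le p<n$, and put $N=n-p$. As in [**4**], $A^{(p)}$ is the top $p$ rows of $A$, and $A_{(p)}$ is the rest. The algorithm finds reflections $H_1,\dots,H_p$ such that $U=H_1\cdots H_p=[U_1\ \ U_2]$ satisfies $U^TX=\begin{bmatrix}T\\0\end{bmatrix}$, with $T$ upper triangular. At step $k$, either sign may be given to $t_{kk}$ (take $H_k=I$ if nothing needs to move). The *standard* sign is opposite to that of the current diagonal entry. The main theorem of Elton and Gardner [**4**, Theorem 1] says that with standard signs $T-X^{(p)}$ is non-singular, and
$$U_2^Tx=x_{(p)}+X_{(p)}\left(T-X^{(p)}\right)^{-1}x^{(p)}\qquad\text{for }x\in col(X)^\perp. \tag{1}$$
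Representations of $U$ of this kind go back to Sun and Bischof [**16**] and to Yamamoto (see [**1**]).

Two matrices measure the quality of (1):
$$F=X_{(p)}\left(T-X^{(p)}\right)^{-1},\qquad S=T\left(T-X^{(p)}\right)^{-1}.$$
The first is the coefficient matrix of the formula. The second is the inverse, with the scale of $X$ removed. Matrix norms are spectral norms, and we set $\|F\|=\|S\|=\infty$ in the singular case. With standard signs, both norms can be exponentially large in $p$ (Theorem 4).

But there is some freedom to spend. A *pivot choice* is an ordered list of $p$ distinct rows, to be moved to the top of $X$ before the algorithm starts, together with signs for $t_{11},\dots,t_{pp}$. All the notation above then refers to the reordered rows. A pivot choice changes $T$ only in the signs of its rows. For $0<\gamma<1$, define $K(\gamma)>0$ by
$$K(\gamma)^2=\min_{0<h<(1-\gamma)/2}\ \frac{(\gamma+h)(1-h)(1-\gamma-h)}{h\,(1-\gamma-2h)^2}.$$

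**Theorem 1.** *Let $X$ be any real $n\times p$ matrix of rank $p<n$.*

*(a) There is a pivot choice for which $T-X^{(p)}$ is non-singular, (1) holds, and*
$$\|F\|<\frac{\sqrt n+\sqrt{2p}}{\sqrt{n-p}}.$$

*(b) There is a pivot choice for which $T-X^{(p)}$ is non-singular, (1) holds, and*
$$\|S\|<K(p/n)\le\frac53\cdot\frac{n+p}{n-p}.$$

*Either choice can be found deterministically in $O(np^2+p^5)$ operations.*

For example, if $p\le n/2$ the bounds are at most $2\sqrt2$ and $5$, however large $p$ is. The two choices may differ, but the one in (b) controls both matrices, because $\|F\|^2\le2\|S\|-1$. It also limits the cancellation that non-standard signs can cause (Lemma 5).

Operations are counted in exact arithmetic with square roots, taking the number $K(p/n)$ as given. For $n\ge p^3$ the count has the same order as the QR factorization. We make no claim about the selection procedure in floating point.

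Neither constant can be lowered.

**Theorem 2.** *Let $X$ have independent standard normal entries.*

*(a) Put $\varepsilon=9\left(n^2\log(2n)/(pN^2)\right)^{1/3}$. If $\varepsilon<1$, then with probability at least $1-(2n)^{-p}$, every pivot choice has*
$$\|F\|^2>\frac{n+2p+(1-2\varepsilon)\sqrt{8np}}{n-p}.$$

*(b) If $n\to\infty$ and $p/n\to\gamma\in(0,1)$, the minimum of $\|S\|$ over all pivot choices tends to $K(\gamma)$ in probability.*

*Remark.* With $\varepsilon=0$, the right side in (a) is the square of the bound in Theorem 1(a). And $\varepsilon\to0$ whenever $p/\log n\to\infty$ and $N/\sqrt{n\log n}\to\infty$. So for tall thin matrices in this range, even the second term of $1+\sqrt{2p/n}+\cdots$ is sharp. We do not claim sharpness outside this range.

The closest earlier work is by He and Shao [**6**]. They bound the rounding errors of orthogonalization with this representation in terms of the condition number of $S$, and give an example where the standard signs lose accuracy. Their remedy amounts to multiplying $T$ by a dense orthogonal matrix, taken from a second factorization of the top block. A QR factorization gives an inverse of norm below $\sqrt2\,p$. A polar factorization, which in statistics corresponds to Theil's residuals [**17**], gives norm at most 1. That is a good solution if one is willing to give up the triangular $T$ and the Householder factorization of $X$. Theorems 1 and 2 say what is possible when they are kept.

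For square orthogonal matrices, O'Dorney [**14**], answering Kahan [**9**], showed that signs can make all entries of the Cayley transform at most 1 in size. Mitamura and Tanaka [**12**] treated signed permutations. Such entrywise bounds give norm bounds that grow linearly with the dimension. Biborski [**2**] finds signs in cubic time, with an exponential bound.

A bound depending only on $\gamma=p/n$ follows from Ravichandran [**15**, Theorem 1.7] when $\gamma<1/2$. Some $p$ rows of $U_1$ form a block of norm at most $2\sqrt{\gamma(1-\gamma)}$, and then $\|S\|\le(1-2\sqrt{\gamma(1-\gamma)})^{-1}$. This blows up at $\gamma=1/2$, and beyond that point every such block has norm 1. For small $\gamma$ it gives $1+2\sqrt\gamma+O(\gamma)$, while $K(\gamma)=1+\sqrt{2\gamma}+O(\gamma)$.

**Statistics with pivots.** In the regression model $Y\sim\mathcal N(X\beta,\sigma^2I_n)$, let $R=Y-X\hat\beta$ be the least squares residuals. Theorem 3 of [**4**] uses (1) to turn them into $n-p$ independent ones. We can now add bounds to that result.

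**Corollary 3.** *Make the pivot choice of Theorem 1(a), and let $W=R_{(p)}+FR^{(p)}$. Then $W\sim\mathcal N(0,\sigma^2I_{n-p})$, $W^TW=R^TR$, and*
$$\|W-R_{(p)}\|\le\frac{\sqrt n+\sqrt{2p}}{\sqrt{n-p}}\,\|R^{(p)}\|.$$
*An arbitrary error $\delta$ in the recorded $R$ changes $W$ by at most $\dfrac{\sqrt{2n}+\sqrt p}{\sqrt{n-p}}\,\|\delta\|$.*

Statistics returns the favor in the proof of Theorem 2. For a Gaussian $X$ and a fixed pivot choice, $F$ has a matrix Student distribution (Lemma 9).

**Householder without row exchanges.** Perhaps the first $p$ observations are the ones you want to give up. Choosing only the signs still helps, and here the answers are exact for every $n$ and $p$.

**Theorem 4.** *Keep the rows in their given order.*

*(a) With standard signs, the supremum of $\|F\|$ over all full-rank $n\times p$ matrices is $\sqrt{2^p-1}$. The supremum of $\|S\|$ is at least $2^{p-1}$.*

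*(b) For every full-rank $X$, some choice of signs gives both*
$$\|F\|\le\sqrt p\qquad\text{and}\qquad\|S\|\le\left(2\sin\frac{\pi}{4p+2}\right)^{-1}.$$
*For $X=[e_2\ \cdots\ e_{p+1}]$, every choice of signs gives equality in both.*

## 2. Choosing the Pivots.

First come some facts about an arbitrary pivot choice. Put $Q=XT^{-1}=U_1$ and $E=\begin{bmatrix}I_p\\0\end{bmatrix}$. In the non-singular case,
$$S=(I-Q^{(p)})^{-1},\qquad F=Q_{(p)}S,\qquad QS=\begin{bmatrix}S-I\\F\end{bmatrix}. \tag{2}$$
Let $G_k=H_k\cdots H_1$, with $G_0=I$. The vector that defines $H_k$ is $v_k=G_{k-1}x_k-G_kx_k$, where $x_k$ is column $k$ of $X$. The validity of (1) for arbitrary signs is contained in [**4**, Lemma 10], but a short proof is included.

**Lemma 5.** *If $T-X^{(p)}$ is non-singular, then (1) holds, and*
$$F^TF=S+S^T-I,\qquad [F\ \ I_N]\,v_k=0,\qquad \|v_k\|\ge|t_{kk}|/\|S\|.$$

*Proof.* By (2), $S^TS=(S-I)^T(S-I)+F^TF$, which is the first identity.

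The columns of $Q$ satisfy $G_kq_j=e_j$ for $j\le k$, so $v_k=t_{kk}(G_{k-1}q_k-e_k)$. Also, $G_{k-1}$ moves any vector by a combination of $v_1,\dots,v_{k-1}$. By induction,
$$v_k=t_{kk}(Q-E)u_k=t_{kk}\begin{bmatrix}-I\\F\end{bmatrix}S^{-1}u_k,$$
where $u_k$ has $k$th entry 1 and later entries 0. Both statements about $v_k$ follow.

Finally, $U^Tx-x$ is a combination of the $v_k$, so $[F\ \ I]x=[F\ \ I]U^Tx$. When $U_1^Tx=0$, this is (1). □

Now fix a factorization $X=Q_0T_0$ of the original matrix, with $T_0$ having positive diagonal. Let $\Gamma$ be the group of $n\times n$ signed permutation matrices. For $g\in\Gamma$, put
$$M_g=I_p-(gQ_0)^{(p)},\qquad B_g=(gQ_0)_{(p)}.$$
The first $p$ rows of $g$, say $d_je_{i_j}^T$, describe a pivot choice with rows $i_j$ and signs $d_j$. With $D=diag(d_j)$, that choice has $T=DT_0$ and $T-X^{(p)}=DM_gT_0$. Hence
$$\|S\|=\|M_g^{-1}\|,\qquad\|F\|=\|B_gM_g^{-1}\|. \tag{3}$$
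So the goal is to make
$$C_g=M_g^TM_g-aB_g^TB_g-bI_p$$
positive definite for suitable $a$ and $b$. This matrix depends only on the first $p$ rows of $g$. Expectations are over uniform $g\in\Gamma$ unless otherwise stated. Three lemmas do the work.

**Lemma 6.** *For all real $a,b$, the polynomial $\Phi(y)=\mathbb E\det(C_g-yI)$ has only real zeros. Suppose they are all positive. Choose the first $p$ rows of $g$ one at a time, keeping the conditional expectation of $\det C_g$ positive. This is always possible, and any way of doing it ends with $C_g$ positive definite.*

**Lemma 7.** *Let $\rho_1=N/(\sqrt n+\sqrt{2p})^2$ and $\rho_2=K(p/n)^{-2}$. The polynomials*
$$P_1(x)=\mathbb E\det(M_g^TM_g-xB_g^TB_g),\qquad P_2(x)=\mathbb E\det(M_g^TM_g-xI)$$
*depend only on $n$ and $p$, and $P_i$ is positive on $[0,\rho_i]$.*

**Lemma 8.** *The choices in Lemma 6 can be made in $O(np^2+p^5)$ operations.*

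We first deduce the theorem, and then return to the lemmas.

*Proof of Theorem 1.* For (a), take $(a,b)=(x,0)$ and let $x$ increase from 0 to $\rho_1$. The zeros of $\Phi$ are real by Lemma 6. They move continuously, since the leading coefficient is always $(-1)^p$. They never pass through 0, since $\Phi(0)=P_1(x)>0$. At $x=0$ none is negative, since every $C_g$ is positive semidefinite. So all are positive at $x=\rho_1$, and Lemma 6 gives $g$ with $M_g^TM_g-\rho_1B_g^TB_g$ positive definite. Then $M_g$ is invertible and $\|B_gM_g^{-1}\|^2<1/\rho_1$.

For (b), the same argument with $(a,b)=(0,x)$ gives $\|M_g^{-1}\|^2<1/\rho_2$. Now use (3) and Lemmas 5 and 8. For the upper bound on $K$, take $h=(1-\gamma)/5$ and use $(\gamma+h)(1-h)\le(1+\gamma)^2/4$. □

Lemma 6 is an instance of the method of interlacing families. Its proof adapts the random swaps of Marcus, Spielman and Srivastava [**10**], which Hall, Puder and Sawin [**5**] extended to random reflections. Cohen [**3**] made the construction of [**10**] algorithmic by computing conditional expected polynomials, and Lemma 8 is in that spirit.

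*Proof of Lemma 6.* Let $\hat Q_g=\begin{bmatrix}I_p\\gQ_0\end{bmatrix}$. Call a random $g\in\Gamma$, with any distribution, *good* if
$$\Phi_Z(y)=\mathbb E\det(\hat Q_g^TZ\hat Q_g-yI)$$
has only real zeros for every real symmetric $Z$ of order $p+n$. Our $C_g$ is $\hat Q_g^TZ\hat Q_g$ for one such $Z$. A constant $g$ is good, and a limit of good distributions is good.

*Step 1: a random reflection preserves goodness.* Let $g$ be good, and let $H\in\Gamma$ be a reflection. Independently of $g$, replace $g$ by $Hg$ with probability $\pi$.

Write $\hat H=diag(I_p,H)=I-2vv^T$. For some $w$,
$$\hat HZ\hat H-Z=vw^T+wv^T=c_+c_+^T-c_-c_-^T,\qquad c_\pm=(v\pm w)/\sqrt2.$$
Put $Z_0=Z-c_-c_-^T$. A determinant is affine along a rank-one direction. So for any real vector $c$,
$$\Phi_{Z_0+tcc^T}=\Phi_{Z_0}\cdot(1+t\psi_c),$$
where $\psi_c$ is rational, has no poles in the open upper half-plane, and at infinity satisfies
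$$\psi_c(y)=-\kappa/y+O(y^{-2}),\qquad\kappa=\mathbb E\|\hat Q_g^Tc\|^2.$$
If $\kappa=0$, then $\psi_c=0$. Otherwise $\psi_c$ is non-constant. By goodness it omits every non-zero real value in the upper half-plane, and being an open map it omits 0 as well. Its imaginary part therefore has one sign there, which is positive by the expansion at infinity.

The new expected polynomial is $\Phi_{Z_0}\cdot(1+\pi\psi_{c_+}+(1-\pi)\psi_{c_-})$. The second factor is identically 1 or has positive imaginary part in the upper half-plane. So this real polynomial has only real zeros.

*Step 2: the conditional polynomials.* Let $\Gamma_k$ be the subgroup fixing $e_1,\dots,e_k$. It is generated by reflections. Run through these repeatedly, applying each with probability $1/2$. The resulting random walk converges to the uniform distribution on $\Gamma_k$. So multiplying a good $g$ on the left by an independent uniform element of $\Gamma_k$ preserves goodness. Taking $k=0$ proves the first assertion.

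Fixing the first $k$ rows of $g$ makes it uniform on a coset $\Gamma_kg_0$. Call the conditional expectation of $\det(C_g-yI)$ the *parent*. It is the average of $2(n-k)$ *children*, one for each choice of the next row. Any two children belong to cosets $\Gamma_{k+1}g_1$ and $\Gamma_{k+1}Hg_1$, where the reflection $H$ is a sign change or a signed transposition. So every convex combination of two children has only real zeros. By continuity of the zeros, two children that are both positive at a point have equally many zeros to its left.

*Step 3: the descent.* Suppose the parent has only positive zeros, so that it is positive on $(-\infty,0]$. Let $\Phi_*$ be a child whose least zero $\lambda$ is as large as possible. If $\lambda\le0$, some child is positive at $\lambda$, and hence on an interval $[y,\lambda]$ with $y<\lambda$. Comparing it with $\Phi_*$ at $y$ shows that it has no zero in $(-\infty,\lambda]$. This contradicts the choice of $\Phi_*$.

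Thus $\lambda>0$ and $\Phi_*(0)>0$. Comparing with $\Phi_*$ at 0 shows that every child positive at 0 has only positive zeros. After $p$ steps, those zeros are the eigenvalues of $C_g$. □

*Proof of Lemma 7.* Two minors of $gQ_0$ with different row sets have product of mean zero, because of the independent signs. By Cauchy–Binet, a minor of order $j$ has mean square $1/\binom nj$. These two facts determine both polynomials. Write $\theta=x\,d/dx$.

*The first polynomial.* Write $P_1=\sum_wa_w(-x)^w$. By Cauchy–Binet, $a_w$ is the sum of the mean squares of the $\binom pw\binom Nw$ maximal minors of $E-gQ_0$ that use $w$ of the last $N$ rows. Expand such a minor by linearity in each of its other $p-w$ rows. Using $1/\binom nj=(n+1)\int_0^1u^j(1-u)^{n-j}du$, its mean square is
$$\sum_v\frac{\binom{p-w}v}{\binom n{w+v}}=(n+1)\int_0^1u^w(1-u)^Ndu=\frac{(n+1)\,w!\,N!}{(N+w+1)!}.$$
So $a_0>0$ and $(w+1)(N+w+2)a_{w+1}=(p-w)(N-w)a_w$. Equivalently,
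$$\theta(\theta+N+1)P_1+x(p-\theta)(N-\theta)P_1=0.$$
For $h=-\theta P_1/P_1$ this reads
$$(1+x)\,\theta h=x(p+h)(N+h)-h(N+1-h).$$
Suppose $P_1$ has a least positive zero $\lambda$. Then $h(0)=0$, and $h\to+\infty$ as $x\uparrow\lambda$. At the first $x>0$ where $h$ equals $h_*=N\sqrt p/(\sqrt{2n}+\sqrt p)$, we have $\theta h\ge0$. Therefore
$$\lambda>x>\frac{h_*(N-h_*)}{(p+h_*)(N+h_*)}=\rho_1 .$$

*The second polynomial.* Write $P_2=\sum_wc_w(-x)^w$. Then $c_w$ is the sum of the mean squares of the minors of $M_g$ of order $k=p-w$. The minor with rows $\mathcal I$ and columns $\mathcal J$ is a signed sum, over $\mathcal L\subseteq\mathcal I\cap\mathcal J$, of the minors of $gQ_0$ with rows $\mathcal I\setminus\mathcal L$ and columns $\mathcal J\setminus\mathcal L$. There are $\binom p{w+v}\binom{w+v}v^2$ triples $(\mathcal I,\mathcal J,\mathcal L)$ with $|\mathcal L|=k-v$. By Vandermonde's convolution,
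$$c_w=\binom pw\sum_v\frac{\binom kv\binom{w+v}v}{\binom nv}
=\frac{\binom pw}{\binom nk}\sum_v\binom{w+v}v\binom{n-v}{k-v}
=\binom pw\frac{\binom{n+w+1}{k}}{\binom nk}.$$
Thus $(w+1)(N+2w+2)(N+2w+3)c_{w+1}=(p-w)(n+w+2)(N+w+1)c_w$, or
$$\theta(2\theta+N)(2\theta+N+1)P_2+x(p-\theta)(\theta+n+2)(\theta+N+1)P_2=0. \tag{4}$$

The zeros $\lambda_1\le\dots\le\lambda_p$ of $P_2$ are real by Lemma 6. They lie in $(0,4]$, since $c_0>0$ and each $M_g^TM_g$ has its spectrum in $[0,4]$. For $x<\lambda_1$, put $y_i=x/(\lambda_i-x)$ and
$$h=-\frac{\theta P_2}{P_2}=\sum y_i,\qquad h_1=\theta h=\sum y_i(1+y_i),\qquad h_2=\theta h_1=\sum y_i(1+y_i)(1+2y_i).$$
Then $\theta^2P_2/P_2=h^2-h_1$ and $\theta^3P_2/P_2=-h^3+3hh_1-h_2$. So (4) becomes
$$\begin{aligned}&x(p+h)(n+2-h)(N+1-h)-h(N-2h)(N+1-2h)\\&\qquad=\big[4N+2-(2N+3)x-3(4-x)h\big]h_1+(4-x)h_2 .\end{aligned}\tag{5}$$

By homogeneity, $\rho_2$ is the maximum on $(0,N/2)$ of
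$$f(h)=\frac{h(N-2h)^2}{(p+h)(n-h)(N-h)}<1 .$$
Both $(p+h)(n-h)$ and $(N-h)/(h(N-2h)^2)$ increase on $[N/5,N/2)$. So the maximum occurs at some $h\le N/5$. Choose $x\in(0,\lambda_1)$ at which $h(x)$ takes this value. It is enough to show $x\ge f(h)$, and we may assume $x<1$.

Here $h_2\ge h_1\ge h$, and
$$(4N+6-12h)-x(2N+4-3h)\ge2N+2-9h>0.$$
So the right side of (5) is at least $h[(4N+6-12h)-x(2N+4-3h)]$. Rearranging,
$$x\big[(p+h)(n+2-h)(N+1-h)+h(2N+4-3h)\big]\ge h\big[(N-2h)^2+5N-14h+6\big].$$
Divide by $(p+h)(n-h)(N-h)$, and use $h\le p+h$ and $n-h\ge N-h$, to get
$$x\left(1+\frac{5N-6h+6}{(N-h)^2}\right)\ge f(h)\left(1+\frac{5N-14h+6}{(N-2h)^2}\right).$$
The factor in parentheses on the right is the larger one, since for $h\le N/5$,
$$(5N-14h)(N-h)^2-(5N-6h)(N-2h)^2=h(2N^2-11Nh+10h^2)>0 .$$
Hence $\lambda_1>x\ge\rho_2$. □

*Proof of Lemma 8.* Computing $Q_0$ takes $O(np^2)$ operations. Let its rows be $r_i^T$. After $k$ choices, put
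$$Z_k(s,t)=\sum_{j\le k}(e_j-d_jr_{i_j})(e_j-d_jr_{i_j})^T-bI+s\sum_{k<j\le p}e_je_j^T+t\sum_{i\text{ unused}}r_ir_i^T .$$
We claim that the conditional expectation of $\det C_g$ is obtained from $\det Z_k(s,t)$ by replacing each monomial $s^ut^v$, for $u\le p-k$ and $v\le n-k$, with
$$\omega_{uv}=\binom{n-k}v^{-1}\sum_l\binom{p-k-u}{v-l}\binom Nl(-a)^l .$$
To see this, give each rank-one term in the last two sums of $Z_k$ its own variable $s_j$ or $t_i$. The determinant is affine in each variable. The average of $\det(Z+(e-dr)(e-dr)^T)$ over $d=\pm1$ is obtained from $\det(Z+see^T+trr^T)$ by deleting the $st$ term and setting $s=t=1$.

So for a fixed placement of the unused rows, averaging the signs deletes every monomial containing a product $s_jt_{i_j}$. In the remaining monomials, the $t_i$ of the non-pivot rows become $-a$, and all other variables become 1. Any $v$ given rows land in a uniformly random $v$-subset of the $n-k$ free positions. That proves the claim.

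Now use the grid of $(p+1)^2$ points with $s,t\in\{j\sqrt{-1}:1\le j\le p+1\}$. By interpolation, the conditional expectation is a linear combination of the grid values of $\det Z_k$. The weights depend on $k$ but not on the choices made. They take $O(p^3)$ operations per step, by Vandermonde systems.

Each $Z_k(s,t)$ on the grid is invertible. Indeed, if $Z_kz=0$ with $z\neq0$, the imaginary part of $z^*Z_kz$ shows that both of the last two sums annihilate $z$. Then $\det Z_k$ vanishes identically, although the conditional expectation is positive. Keep the determinant and inverse at every grid point. Choosing row $r$ and sign $d$ makes the rank-two change
$$Z_{k+1}=Z_k+(e-dr)(e-dr)^T-see^T-trr^T,\qquad e=e_{k+1}.$$
So all the determinants and inverses can be updated in $O(p^4)$ operations. With $\alpha=e^TZ_k^{-1}e$, $\beta=r^TZ_k^{-1}r$ and $\zeta=e^TZ_k^{-1}r$,
$$\det Z_{k+1}=\det Z_k\cdot\big[1+(1-s)\alpha+(1-t)\beta-2d\zeta+(st-s-t)(\alpha\beta-\zeta^2)\big].$$
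Sum over the grid with the weights for step $k+1$, and take real parts. The next conditional expectation then has the form $\nu+d\,c^Tr+r^TAr$, where $\nu,c,A$ are found in $O(p^4)$ operations. Its average over the choices is positive. It remains to find an unused row with $\nu+r^TAr>0$, and then take $d$ with $d\,c^Tr\ge0$.

For this, split the rows at the outset into $p$ groups of at most $\lceil n/p\rceil$. Maintain the count and the sum $\sum r_ir_i^T$ of the unused rows in each group, at total cost $O(np^2)$. A group on which $\nu+r^TAr$ has positive sum is found in $O(p^3)$ operations, and searched in $O(np)$. There are $p$ steps, so the total is $O(np^2+p^5)$. □

## 3. Application to Statistics, and Back Again.

*Proof of Corollary 3.* The pivot choice depends only on $X$. By (1), $W=U_2^TR=U_2^T(Y-X\beta)$, which gives the distribution. Since $U_1^TR=0$, the sums of squares agree. The bounds follow from Theorem 1(a) and
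$$\|[F\ \ I]\|^2=1+\|F\|^2<(\sqrt{2n}+\sqrt p)^2/N.\qquad\square$$

**Student returns.** For the rest of this section $X$ has independent standard normal entries. For each pivot choice fixed in advance, $Q$ is uniformly distributed on the manifold of $n\times p$ matrices with orthonormal columns. The next calculation uses the Cayley coordinates on that manifold, whose distribution was studied by Jauch, Hoff and Dunson [**7**]. We derive the closed form that is needed here.

**Lemma 9.** *For a fixed pivot choice, $F$ has the matrix Student density, proportional to $\det(I+F^TF)^{-(n+N-1)/2}$.*

*Proof.* The function $\det(I-Q^{(p)})$ is analytic and not identically zero on a connected manifold, so it vanishes only on a null set. Off that set, let $V=S-S^T$. By Lemma 5, $2S=I+F^TF+V$. Conversely, for any $F$ and any skew-symmetric $V$, this $S$ is invertible and (2) defines a $Q$ with orthonormal columns. So $(F,V)$ are coordinates.

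Using $S+S^T=I+F^TF$, one checks that $Q_\perp^T=[FS^{-T}\ \ \ I-FS^{-T}F^T]$ has orthonormal rows and annihilates $Q$. Differentiate the last equation of (2), and multiply by $Q^T$ and by $Q_\perp^T$. The result is
$$Q^TdQ=S^{-T}\Omega S^{-1},\qquad Q_\perp^TdQ=(dF-FS^{-T}\Omega)S^{-1},$$
where $\Omega=F^TdF-dS=\tfrac12(F^TdF-dF^TF-dV)$ is skew-symmetric.

The map $(dV,dF)\mapsto(\Omega,dF)$ has constant determinant. The map from $(\Omega,dF)$ to the two displayed components of $dQ$ is block triangular, with determinant $(\det S)^{-(p-1)-N}$. So $(F,V)$ has density proportional to $\det(\Sigma+V)^{-(n-1)}$, where $\Sigma=I+F^TF$. Substitute $V=\Sigma^{1/2}V'\Sigma^{1/2}$, which has Jacobian $(\det\Sigma)^{(p-1)/2}$, and integrate out $V'$. □

There are at most $(2n)^p$ pivot choices, so Theorem 2(a) needs a very small lower tail for $\|F\|$. We get it from the change of variables behind the loop equations of random matrix theory (compare [**8**]). Put
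$$z_\pm=(\sqrt n\pm\sqrt{2p})^2/N,\qquad\Delta=z_+-z_-=2\sqrt{8np}/N.$$

**Lemma 10.** *For a fixed pivot choice and $0<\varepsilon<1$,*
$$\Pr\left(\|F\|^2\le z_+-\varepsilon\Delta\right)\le\exp\left(-\frac{\varepsilon^3p^2N^2}{324\,n^2}\right).$$

*Proof.* Let $m=\min(p,N)$. By Lemma 9 and the usual Jacobian for singular values (see [**13**, Chapters 2–3]), the non-zero eigenvalues $\lambda_1<\dots<\lambda_m$ of $F^TF$ have density
$$\varphi\ \propto\ \prod_{i<j}(\lambda_j-\lambda_i)\prod_i\lambda_i^{(n-2m-1)/2}(1+\lambda_i)^{-(n+N-1)/2}.$$
Put $t=z_+-\varepsilon\Delta$, $z=z_+-\varepsilon\Delta/2$ and $c=z(1+z)$. On the region $\lambda_m<z$, let every eigenvalue flow with velocity
$$\xi(\lambda)=\frac{\lambda(1+\lambda)}{z-\lambda}=\frac c{z-\lambda}-(1+z+\lambda).$$
The flow preserves order and positivity. By Liouville's formula, the probability of a moving volume element grows at the logarithmic rate
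$$\Lambda=\sum_i\xi'(\lambda_i)+\sum_i\xi(\lambda_i)\,\partial_i\log\varphi.$$
Write $u_i=1/(z-\lambda_i)$ and $h=\sum u_i$. Then $\xi'(\lambda_i)=cu_i^2-1$, and the divided difference of $\xi$ at $\lambda_i,\lambda_j$ is $cu_iu_j-1$. Therefore
$$2\Lambda=ch^2+\big[n-2m-(N+2m)z\big]h+m(N+m)+\sum_i(cu_i^2-u_i-1).$$
Each term of the last sum is non-negative, because $u_i\ge1/z$. Minimizing the rest over $h$, and using $m(n-m)=pN$, gives
$$\Lambda\ge\frac{-N^2z^2+2N(n+2p)z-(n-2p)^2}{8c}=\frac{N^2(z_+-z)(z-z_-)}{8c}.$$
The set $\{\lambda_m\le t\}$ stays in the region for a time $\int_t^zd\lambda/\xi(\lambda)\ge(z-t)^2/(2c)$. Its image always has probability at most 1. So
$$-\log\Pr(\lambda_m\le t)\ge\frac{N^2(z_+-z)(z-z_-)(z-t)^2}{16c^2}\ge\frac{N^2\varepsilon^3\Delta^4}{256\,c^2}.$$
Finally, $\Delta^4=1024\,n^2p^2/N^4$ and $c\le(1+z_+)^2\le36\,n^2/N^2$. □

*Proof of Theorem 2.* (a) For the stated $\varepsilon$, the bound in Lemma 10 is $(2n)^{-9p/4}$. Sum over the pivot choices.

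(b) The upper bound follows from Theorem 1 and the continuity of $K$. For the lower bound we use concentration on $SO(n)$ [**11**, Theorem 5.17]. If $n\ge3$ and a function is $L$-Lipschitz in the Frobenius norm, then under Haar measure it differs from its mean by more than $s$ with probability at most $2e^{-cns^2/L^2}$. Here $c>0$ is an absolute constant.

Regard $Q_0$ as the first $p$ columns of a Haar matrix. For $\tau\ge1$, the function $\log\det(\tau I+M_g^TM_g)$ is $\sqrt p$-Lipschitz, since its gradient in $M_g$ has singular values $2\sigma/(\tau+\sigma^2)\le1$. Its mean does not depend on $g$. Take $s=n^{2/3}$, and use a union bound over the pivot choices and over $\tau=1+1/j$, $1\le j\le n$. For every $Q_0$, the average over $g$ of $\det(\tau I+M_g^TM_g)$ is $P_2(-\tau)$. So with probability tending to 1,
$$\left|\log\det(\tau I+M_g^TM_g)-\log P_2(-\tau)\right|\le2n^{2/3}\quad\text{for all these }g,\tau. \tag{6}$$

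It is enough to rule out a sequence of matrices $M_g$ satisfying (6), with $n\to\infty$, for which all eigenvalues of $M_g^TM_g$ are at least some fixed $b>K(\gamma)^{-2}$. Pass to a subsequence along which the empirical distributions of these eigenvalues, and of the zeros of $P_2$, both converge. By (6), the two limits give the same integral to $\log(\tau+\lambda)$ for every $\tau=1+1/j$. By analytic continuation in $\tau$ and Stieltjes inversion, they are the same measure $\mu$. It is supported in $[b,4]$.

Put $\eta(x)=\gamma\int x(\lambda-x)^{-1}d\mu(\lambda)$. For fixed $x<0$, the quantities in (5) satisfy $-1<y_i<0$, so the right side of (5) is $O(n^2)$. Also $h/n\to\eta(x)$. Dividing (5) by $n^3$ gives
$$x(\gamma+\eta)(1-\eta)(1-\gamma-\eta)=\eta\,(1-\gamma-2\eta)^2 .$$
By analyticity this holds for all $x<b$.

On $(0,b)$ the function $\eta$ is positive and continuous, and it starts from $\eta(0)=0$. It cannot equal $(1-\gamma)/2$, where the left side would be positive and the right side zero. So $0<\eta<(1-\gamma)/2$. The equation then gives $x\le K(\gamma)^{-2}$ for every $x\in(0,b)$, a contradiction. □

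## 4. Solution without Row Exchanges.

*Proof of Theorem 4(a).* With the standard sign, the $k$th entry of $v_k$ is at least as large in absolute value as the length of the part below it. So $v_k$ is a multiple of $(0,\dots,0,1,-\ell_k^T)^T$, where $\ell_k\in\mathbb R^{n-k}$ and $\|\ell_k\|\le1$.

Let $L_k=[\ell_k\ \ I_{n-k}]$. The product $L_p\cdots L_1$ has the form $[F'\ \ I_N]$. It annihilates each $v_k$: the first $k-1$ factors applied delete the leading zeros, and $L_k$ then gives zero. The top block of $[v_1\ \cdots\ v_p]$ is invertible, so Lemma 5 forces $F'=F$. Hence
$$1+\|F\|^2=\|L_p\cdots L_1\|^2\le\prod_k(1+\|\ell_k\|^2)\le2^p .$$

For sharpness, fix $0<c<1$. Choose $\ell_p$ of length $c$, and put $\ell_{k-1}=L_k^T\ell_k/\sqrt{1+c^2}$, which also has length $c$. Applying $L_1^T\cdots L_p^T$ to $\ell_p$ shows that $\|L_p\cdots L_1\|^2=(1+c^2)^p$.

Let $H_k$ be the corresponding reflections, and take $X=H_1\cdots H_pE$. Inductively, the current column at step $k$ is $H_ke_k$. Its $k$th entry is $1-2/(1+c^2)<0$, so the standard algorithm sends it to $e_k$, using exactly $H_k$. Thus $1+\|F\|^2=(1+c^2)^p$. Let $c\uparrow1$. The statement about $S$ follows from $2\|S\|\ge1+\|F\|^2$. □

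For (b) we maximize a determinant, the device used for square orthogonal matrices in [**9**, **14**].

*Proof of Theorem 4(b).* Changing the signs in a set $\mathcal J$ negates those columns of $Q$. The average of $\det(I-Q^{(p)})$ over all signs is 1. Choose signs that maximize its absolute value, so that $S$ exists.

Let $\Pi_{\mathcal J}$ be the coordinate projection onto $\mathcal J$. Changing the signs in $\mathcal J$ multiplies the determinant by $\det(I+2(S-I)\Pi_{\mathcal J})$, which is the principal minor of $2S-I$ on $\mathcal J$. So all these minors are at most 1.

By Lemma 5, $2S-I=A+V$, where $A=F^TF$ and $V$ is skew-symmetric. The minors of order one give $A_{ii}\le1$. So $\|F\|^2\le\operatorname{tr}A\le p$, and also $|A_{ij}|\le1$. The minors of order two give
$$V_{ij}^2\le A_{ii}A_{jj}-A_{ij}^2+V_{ij}^2\le1.$$
Therefore
$$|S_{ii}|\le1,\qquad|S_{ij}|+|S_{ji}|=\max(|A_{ij}|,|V_{ij}|)\le1\quad(i\ne j).$$

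Let $u,v$ be unit vectors with positive entries. Relabel the coordinates so that $u_i/v_i$ is non-increasing. Then
$$\sum_{i,j}|S_{ij}|u_iv_j\le\sum_iu_iv_i+\sum_{i<j}\max(u_iv_j,u_jv_i)=\sum_{i\le j}u_iv_j .$$
By continuity, $\|S\|$ is at most the norm of the triangular matrix of ones. The inverse of that matrix is the first-difference matrix, whose singular values are $2\sin\frac{(2j-1)\pi}{4p+2}$, $1\le j\le p$. This gives the stated bound.

For $X=[e_2\ \cdots\ e_{p+1}]$ and any signs, $Q^{(p)}$ is a shift matrix with entries $\pm1$ just below the diagonal. Conjugating by a diagonal sign matrix turns $S$ into the lower triangular matrix of ones. The only non-zero row of $F$ is plus or minus the last row of $S$, which has length $\sqrt p$. So both bounds are attained. □
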